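\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\inte}{\operatorname{int}}

\begin{document}

\title{\Large\bfseries Chain Recurrence and the Limits of Locating Theorems for Differential Inclusions Governed by Maximally Monotone Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A locating theorem starts from a closed set known to contain an $\omega$-limit set and uses the dynamics on that set to shrink it. For $\dot x\in f(x)-A(x)$ in $\R^n$, with $f$ Lipschitz and $A$ maximally monotone, we ask how far this can go when the conclusion must hold under every autonomous Lipschitz coupling to additional variables, the coupling being zero when those variables are zero. If $A$ is a convex subdifferential, the compact sets of the original system that occur as $\omega$-limit sets are exactly the chain transitive ones. Two additional variables suffice, and one suffices if $A=0$. For general $A$ this is false. We construct a chain transitive set in $\R^6$ containing an orbit that is missed by every $\omega$-limit set inside it, whatever the coupling and the number of additional variables.
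\end{abstract}

\section{Introduction}

Following Arsie and Ebenbauer \cite{AE} and Dontchev, Krastanov, and Veliov \cite{DKV}, the article of Dao, Saoud, and Th\'era \cite{DST} studies a location problem for the inclusion
\begin{equation}\label{DI}
\dot x(t)\in f(x(t))-A(x(t))\quad\text{a.e. }t\ge0,\qquad x(0)\in X:=\cl(\dom A),
\end{equation}
where $A:\R^n\rightrightarrows\R^n$ is maximally monotone and $f:\R^n\to\R^n$ is Lipschitz. A bounded solution is known to approach a closed set $S$, and one wants a smaller set that contains its $\omega$-limit set. We determine the best possible answer, in a sense made precise below, when $A$ is a subdifferential. We then show that other maximally monotone operators can admit a strictly better one.

\subsection{Some background on locating theorems}

The criterion of \cite[Theorem~3.2]{DST} uses a pair of functions satisfying
\begin{equation}\label{pair}
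\sup_{\zeta\in\partial_PV(x)}\ \inf_{v\in A(x)}\langle\zeta,f(x)-v\rangle\le-W(x),
\end{equation}
where $\partial_P$ is the proximal subdifferential. Put $S_W^+:=\{x\in S:W(x)>0\}$. The conclusion is that the $\omega$-limit set lies in $S\setminus S_W^+$. Apart from regularity and domain assumptions, the hypothesis is that
\begin{equation}\label{dens}
V(S_W^+)\setminus V(S\setminus S_W^+)\ \text{ is dense in }\ V(S_W^+).
\end{equation}
Other sufficient conditions have since been given in \cite{Kar,STD}.

Conley's theory \cite{Con} provides a general restriction: the $\omega$-limit set of a bounded solution is chain transitive. Several converses are known. Bowen \cite{Bow}, for maps, and Franke and Selgrade \cite{FS}, for flows, characterized $\omega$-limit sets up to conjugacy by this property; see also \cite[Section~3]{Akin}. Bena\"im and Hirsch \cite{BH} realized chain transitive sets as limit sets of asymptotic pseudotrajectories, and asymptotically autonomous systems are treated in \cite{MST}. These are the closest earlier results. They allow a change of phase space or a time-dependent error. To our knowledge, they do not decide what an autonomous Lipschitz perturbation of a given monotone operator can do.

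\subsection{Motivation}

A typical source of the set $S$ is the knowledge that some variables tend to zero. We therefore call
\begin{equation}\label{EXT}
\dot x\in f(x)+g(x,y)-A(x),\qquad \dot y=h(x,y),\qquad y\in\R^m,
\end{equation}
an \emph{extension} of \eqref{DI} if $(g,h)$ is Lipschitz and vanishes on $\R^n\times\{0\}$. It is again an inclusion of the form \eqref{DI}. A compact set $K\subseteq X$ is \emph{realizable} (\emph{with $m$ variables}) if $K\times\{0\}$ is the $\omega$-limit set of a bounded solution of some extension.

Conditions \eqref{pair} and \eqref{dens} pass to all extensions when $V$ is Lipschitz. Indeed, $(V(x),W(x)-C|y|)$ satisfies \eqref{pair} for \eqref{EXT} if $C$ is large, and \eqref{dens} is the same on $S\times\{0\}$ as on $S$. So no weakening of \eqref{dens} that refers only to the data on $S$ can exclude a realizable subset of $S$. We prove two results about these sets.

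\begin{enumerate}
\item If $A=\partial\varphi$ with $\varphi$ proper, lower semicontinuous, and convex, then every chain transitive set is realizable with two variables, and with one if $A=0$ (Theorem~\ref{main}). This covers normal cones, and $K$ may meet the boundary of $\dom A$.
\item For a certain maximally monotone operator on $\R^6$, there is a chain transitive set that is not realizable with any number of variables. The conclusion of the locating theorem holds there although \eqref{dens} fails (Theorem~\ref{counter}).
\end{enumerate}

The difficulty in (i) is that a chain may pass very close to itself while requiring different corrections, and these must be values of one Lipschitz field. We minimize an action with exponent $n+1$, for which a close return would permit a cheaper shortcut. The idea that minimality gives a Lipschitz graph is due to Mather \cite{Mat}, and our action is a variant of Ma\~n\'e's Lagrangian. See \cite{BSW} for its connection with recurrence, including the work of Fathi and Pageault. The connecting lemma of \cite{BC} gives $C^1$-small perturbations of diffeomorphisms under a condition on periodic orbits. Our perturbations are only Lipschitz bounded, but the semiflow need not be smooth or invertible.

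\subsection{Content of the paper}

Section~\ref{s2} collects the tools. Section~\ref{s3} proves the realization theorem and deduces the optimal location for subdifferentials. Section~\ref{s4} constructs the example in $\R^6$.

\section{Preliminaries from monotone operator theory and chain recurrence}\label{s2}

We write $|\cdot|$ for the Euclidean norm, $d(x,K)$ for the distance to $K$, and $a^\pm:=\max(\pm a,0)$. Complex spaces carry their real inner product. A Lipschitz map on a subset of a Euclidean space extends to the whole space with the same constant (Kirszbraun's theorem). Every monotone operator has a maximally monotone extension, and the domain of the latter contains the interior of its convex hull \cite[Chapter~12]{RW}.

\subsection{Maximally monotone operators}

The facts in this subsection are from \cite[Chapter~III]{Bre}. Inclusion \eqref{DI} generates a semiflow $\Phi_t$ on $X$. Its solutions are locally Lipschitz for $t>0$. If $f$ is $L$-Lipschitz, then $e^{-Lt}|\Phi_tp-\Phi_tq|$ is nonincreasing.

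For the rest of this section, $f$ is $1$-Lipschitz and $A=\partial\varphi$. An \emph{arc with control} $u\in L^\infty$ is an absolutely continuous solution of $\dot x\in f(x)-A(x)+u$. There is exactly one from each point of $X$, and two arcs satisfy
\begin{equation}\label{gron}
|x_1(t)-x_2(t)|\le e^t\Big(|x_1(0)-x_2(0)|+\int_0^t|u_1-u_2|\Big).
\end{equation}
Let $\bar x$ be an arc with control $\bar u$, and let $\kappa\ge0$ be a bounded continuous function of time. From each point of $X$ there is an arc $x$ with control $\bar u+\kappa(\bar x-x)$. We say that it \emph{tracks $\bar x$ with gain $\kappa$}. By monotonicity,
\begin{equation}\label{track}
|x(t)-\bar x(t)|\le\exp\Big(t-\int_0^t\kappa\Big)|x(0)-\bar x(0)|.
\end{equation}
Finally, by \cite[Theorem~3.6]{Bre}, $\sqrt t\,\dot x$ is bounded in $L^2(0,T)$ when $x(0)$ and $\|u\|_\infty$ are bounded. Moreover, $\varphi\circ x$ is locally absolutely continuous on $(0,T]$, with
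\begin{equation}\label{energy}
|\dot x|^2+\tfrac{d}{dt}\varphi(x)=\langle f(x)+u,\dot x\rangle\quad\text{a.e.}
\end{equation}

The following consequence is classical; compare \cite{Att}.

\begin{lemma}\label{vel}
Let $x_k$ be arcs on $[0,T]$ with $x_k(0)\to p$ and controls $u_k\to0$ uniformly, and let $x(t)=\Phi_tp$. Then $\dot x_k\to\dot x$ in $L^2_{\rm loc}(0,T)$.
\end{lemma}

\begin{proof}
By \eqref{gron}, $x_k\to x$ uniformly, so $\dot x_k\to\dot x$ weakly in $L^2_{\rm loc}$. The subgradients $f(x_k)+u_k-\dot x_k$ are bounded in $L^2_{\rm loc}$. The subgradient inequalities at $x_k$ and $x$ therefore give $\varphi(x_k)\to\varphi(x)$ in $L^1_{\rm loc}$. Testing \eqref{energy} against $0\le\chi\in C_c^\infty(0,T)$ yields $\int\chi|\dot x_k|^2\to\int\chi|\dot x|^2$. Hence the convergence is strong.
\end{proof}

\subsection{Chain transitive sets}

\begin{definition}
An \emph{$\eps$-chain} in $K$ from $p$ to $q$ consists of points $p=p_0,\dots,p_N=q$ of $K$, with $N\ge1$, and times $t_i>0$ such that $|\Phi_{t_i}p_{i-1}-p_i|\le\eps$. A nonempty compact set $K$ is \emph{chain transitive} if $\Phi_tK=K$ for all $t\ge0$ and if, for all $p,q\in K$ and $\eps,T>0$, there is such a chain with every $t_i\ge T$.
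\end{definition}

This definition applies to any semiflow, and the $\omega$-limit set of a precompact orbit is always chain transitive \cite[Section~5]{Ben}. In particular, realizable sets are chain transitive.

\begin{lemma}\label{short}
If $K$ is chain transitive, there is $C_K$ such that, for $0<\eps\le1$, any two points of $K$ are joined by an $\eps$-chain in $K$ with $t_i\in[1,2]$ and $N\le C_K\eps^{-n}$.
\end{lemma}

\begin{proof}
Take an $\eps/10$-chain with $t_i\ge1$ and subdivide it so that $t_i\in[1,2]$. Move each intermediate point to a nearest point of an $\eps/10$-net of $K$ with $O(\eps^{-n})$ elements. The jumps are now at most $(2+e^2)\eps/10<\eps$. Delete the loops between repeated intermediate points.
\end{proof}

\section{Location via chain transitive sets}\label{s3}

\textbf{Blanket assumptions.} In this section $A=\partial\varphi$, where $\varphi:\R^n\to\R\cup\{+\infty\}$ is proper, lower semicontinuous, and convex, and $f$ is $L$-Lipschitz with $L>0$.

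\begin{theorem}\label{main}
There is a constant $C_n$, depending only on $n$, such that the following are equivalent for a nonempty compact set $K\subseteq X$:
\begin{enumerate}
\item $K$ is chain transitive;
\item $K$ is realizable;
\item $K$ is realizable with two variables and a $C_nL$-Lipschitz pair $(g,h)$.
\end{enumerate}
If $A=0$, then ``two'' can be replaced by ``one''.
\end{theorem}

\begin{remark}
One variable is the least possible. If $f=0$ and $A=0$, a segment is chain transitive, while every $\omega$-limit set of \eqref{DI} is a point.
\end{remark}

Only (i)$\Rightarrow$(iii) and the last assertion need proof. Rescaling time, we assume $L=1$. Fix a chain transitive set $K$ and a sequence $(q_k)_{k\ge0}$ in $K$ each of whose tails is dense in $K$. Put $\nu:=n+1$. In this section, $C,C',C''$ denote constants depending only on $n$.

Call $(x,r)$ an \emph{admissible pair} if $x$ is an arc with control $u$ and $r$ is a positive function such that
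\[
\ln r\text{ is $1$-Lipschitz},\qquad |u|\le r\ \text{ a.e.},\qquad 2d(x,K)\le r.
\]
The first lemma gives admissible pairs with no close returns.

\begin{lemma}\label{sep}
There is $c=c(n)\in(0,1/4]$ with the following property. Let $a,\sigma\in(0,1]$, $q\in K$, and $p\in X$ with $2d(p,K)\le a$. For every sufficiently small $\eps>0$, there is an admissible pair on some interval $[0,T]$, with $x(0)=p$, such that
\begin{enumerate}
\item $ae^{-t}\le r(t)\le ae^{-t}+\sigma a$;
\item $2|x(T)-q|\le r(T)\le\eps^4$, and $r(t)=r(T)e^{T-t}$ whenever $r(t)<\eps$;
\item $|x(t)-x(s)|+|r(t)-r(s)|\ge c\,r(s)$ whenever $t-s\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $T_0:=\eps^{1/2-\nu}$ and $b:=2e^{-T_0}$. Let $\mathcal P$ be the set of admissible pairs, on intervals $[0,T]$ of any length $T\ge0$, with $x(0)=p$, $r(0)\ge a$, and $2|x(T)-q|\le r(T)$. On $\mathcal P$ consider
\[
J:=\int_0^T\max(r,\eps)^\nu\,dt+\frac{r(T)^\nu}{\nu}+2\eps^\nu\Big(\ln\frac{r(T)}b\Big)^+.
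\]

\emph{Step 1.} We bound $\inf J$. Choose $q'\in K$ with $\Phi_{T_0}q'=q$. By Lemma~\ref{short}, join a point of $K$ nearest to $p$ to $q'$ by an $\eps/8$-chain. Follow this chain and then the orbit from $q'$ to $q$. This gives a piecewise solution $\bar x$ in $K$ whose jump times $\tau_1<\dots<\tau_N$ are at least $1$ apart. Its duration is $T=\tau_N+T_0=O(\eps^{-n})+T_0$.

Let $x$ start at $p$ and track each piece of $\bar x$ with gain $2$. By \eqref{track},
\[
2|x(t)-\bar x(t)|\le r(t):=ae^{-t}+\frac\eps4\sum_ie^{-|t-\tau_i|}\le ae^{-t}+\eps.
\]
Thus $(x,r)\in\mathcal P$ and $r(T)=r(\tau_N)e^{-T_0}\le b$. Consequently,
\[
\inf J\le a^\nu/\nu+2^\nu\eps+\eps^\nu T+b^\nu/\nu=a^\nu/\nu+\sqrt\eps+O(\eps).
\]

\emph{Step 2.} Choose a pair with $J<\inf J+\frac12e^{-\nu}\eps^\nu$. Given $t$, we have $r(\tau)\ge ae^{-\tau}$ on $[0,t]$ and $r(\tau)\ge r(t)e^{t-\tau}$ on $[t,T]$. For small $\eps$, Step~1 therefore gives
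\[
\frac{r(t)^\nu-a^\nu e^{-\nu t}}{\nu}+2\eps^\nu\Big(\ln\frac{r(T)}b\Big)^+\le J-\frac{a^\nu}\nu\le\frac32\sqrt\eps.
\]
Both terms on the left are nonnegative. For small $\eps$, the first yields (i), and the second yields $r(T)\le be^{3T_0/4}=2e^{-T_0/4}\le\eps^4$.

Replace $r(t)$ by $\max\{r(t),\min(\eps,r(T)e^{T-t})\}$. The pair stays in $\mathcal P$, and $r(T)$ and $J$ are unchanged, so (i) still holds. Since always $r(t)\le r(T)e^{T-t}$, we now have (ii).

\emph{Step 3.} Suppose that $t-s\ge1$ and $\delta:=|x(t)-x(s)|+|r(t)-r(s)|<c\,r(s)$. Cut out $[s,t)$: let $(\bar x,\bar r)(\tau)$ equal $(x,r)(\tau)$ for $\tau<s$ and $(x,r)(\tau+t-s)$ for $\tau\ge s$. Let $x'$ equal $x$ up to time $s$ and then track $\bar x$ with gain $2\nu$.

For $\tau\ge s$, both the added control and $2|x'-\bar x|$ are bounded by $E(\tau):=2\nu\delta e^{-(2\nu-1)(\tau-s)}$. Also $\bar r(\tau)\le2r(s)e^{\tau-s}$. By the mean value theorem, with $\alpha:=C'c\,r(s)^\nu$ and $C'$ independent of $c$,
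\[
(\bar r+E)^\nu\le\bar r^\nu+\alpha e^{-\nu(\tau-s)}\quad(\tau\ge s),\qquad |r(t)^\nu-r(s)^\nu|\le\alpha.
\]
Put $\alpha_-:=\alpha+r(t)^\nu-r(s)^\nu\in[0,2\alpha]$ and define
\[
r'(\tau)^\nu:=\bar r(\tau)^\nu+
\begin{cases}\alpha_-e^{-\nu(s-\tau)},&\tau<s,\\ \alpha e^{-\nu(\tau-s)},&\tau\ge s.\end{cases}
\]
Then $r'$ is continuous, $\ln r'$ is $1$-Lipschitz, and $(x',r')\in\mathcal P$.

The cut lowers the integral in $J$ by at least $e^{-\nu}\max(r(s),\eps)^\nu$. Passing from $\bar r$ to $r'$ adds at most $4\alpha/\nu$ to the first two terms of $J$. Since $r(T)\ge r(t)e^{t-T}$, it multiplies the terminal value of $r^\nu$ by at most $1+\alpha/r(t)^\nu\le1+2^\nu C'c$. The total increase is thus at most $C''c\max(r(s),\eps)^\nu$. If $C''c\le e^{-\nu}/2$, the new value of $J$ is below $\inf J$. This contradiction proves (iii).
\end{proof}

The next lemma allows us to use slowly varying controls. This is where the subdifferential structure is needed.

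\begin{lemma}\label{slow}
Let $\sigma\in(0,1/4]$. To all $p,p'\in X$, with $\delta:=|p-p'|$, one can assign an arc $x$ on $[0,\sigma]$ starting at $p'$, whose control $u$ is Lipschitz and vanishes at both ends, so that
\[
|u|\le C_\sigma\delta,\qquad|x(t)-\Phi_tp|\le2\delta,\qquad|x(\sigma)-\Phi_\sigma p|\le\delta/4.
\]
Here $C_\sigma$ depends only on $\sigma$. Moreover, $\|\dot u\|_\infty\to0$ as $\delta+d(p,K)\to0$.
\end{lemma}

\begin{proof}
Fix a smooth $\kappa\ge0$ supported in $[\sigma/4,\sigma/2]$ with $\int\kappa=4$. Let $\hat x$ start at $p'$ and track $\Phi_tp$ with gain $\kappa$. Its control $\hat u=\kappa(\Phi_tp-\hat x)$ satisfies $|\hat u|\le C_\sigma\delta$. The tracking error is at most $e^{1/4}\delta$ throughout and at most $\delta/8$ at time $\sigma$.

Put $v:=\int|\dot{\hat u}|$. If $p$ and $p'$ tend to the same point of $K$, then $v\to0$ by Lemma~\ref{vel}. By compactness, $v\to0$ as $\delta+d(p,K)\to0$.

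If $v=0$, take $u=\hat u=0$. Otherwise extend $\hat u$ by zero and set
\[
\tau:=\min\Big(\frac\sigma2,\frac\delta{16v}\Big),\qquad u(t):=\frac1\tau\int_{t-\tau}^t\hat u.
\]
Then $\int|u-\hat u|\le\tau v\le\delta/16$, so $|x-\hat x|\le\delta/8$ by \eqref{gron}. Finally, $|\dot u|\le2C_\sigma\delta/\tau\le2C_\sigma(2\delta/\sigma+16v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}, {\rm(i)}$\Rightarrow${\rm(iii)}]
Put $\sigma:=c/342$.

\emph{Step 1.} We build an infinite arc with no close returns. Start at a point of $K$ with a small $a_1\in(0,1]$. In stage $k\ge1$, apply Lemma~\ref{sep} from the current point with $a=a_k$, $q=q_k$, and $\eps=\eps_k\le10^{-4}a_k$. Let $a_{k+1}\le\eps_k^4$ be the terminal value of $r$. Stage $k$ lasts longer than $1$, and during it $a_{k+1}\le r\le2a_k$.

Concatenation gives $(x,r)$ on $[0,\infty)$. We have $r\to0$, and the set of cluster points of $x$ is $K$. At a junction, $r$ may jump upward by a factor of at most $1+\sigma$. Hence
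\begin{equation}\label{harn}
|\ln r(t)-\ln r(s)|\le2\sigma\quad\text{if }|t-s|\le\sigma.
\end{equation}
Suppose that $s$ lies in stage $k$, which ends at time $\tau$, and that $t\ge s+1$ lies in a later stage. Lemma~\ref{sep}(i),(ii) gives
\[
r(s)\ge a_{k+1}\min(e^{\tau-s},2),\qquad r(t)\le a_{k+1}(e^{\tau-t}+\tfrac14).
\]
So $r(t)\le\frac34r(s)$, and Lemma~\ref{sep}(iii) holds across stages too. It follows that
\begin{equation}\label{glob}
|x(t)-x(s)|+|r(t)-r(s)|\ge\tfrac c3\,(r(s)+r(t))\quad\text{if }|t-s|\ge1.
\end{equation}

\emph{Step 2.} We regularize $(x,r)$. Put $\tilde x(0):=x(0)$, and continue $\tilde x$ on $[j\sigma,(j+1)\sigma]$ by Lemma~\ref{slow} with $p=x(j\sigma)$ and $p'=\tilde x(j\sigma)$. Write $r_j:=r(j\sigma)$ and $\delta_j:=|x(j\sigma)-\tilde x(j\sigma)|$.

By \eqref{gron} and \eqref{harn}, $|x(j\sigma+t)-\Phi_tx(j\sigma)|\le3\sigma r_j$ for $0\le t\le\sigma$. Thus $\delta_{j+1}\le\delta_j/4+3\sigma r_j$. Since $r_j\le2r_{j+1}$, induction gives $\delta_j\le12\sigma r_j$. The control $\tilde u$ of $\tilde x$ is therefore Lipschitz, and
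\[
|\tilde x-x|\le54\sigma r,\qquad|\tilde u|\le Cr.
\]
Let $\mu_k$ be the essential supremum of $|\dot{\tilde u}|$ over the stages $k,k+1,\dots$. By Lemma~\ref{slow}, $\mu_k\downarrow0$, and we take $a_1$ so small that $\mu_1\le1$.

Fix a probability density $\chi\in C_c^\infty(0,1)$ and put $\rho(t):=\int r(t+\sigma\tau)\chi(\tau)\,d\tau$. Then $|\rho-r|\le3\sigma r$ and $|\dot\rho|+|\ddot\rho|\le Cr$. Since $57\sigma=c/6$, inequality \eqref{glob} gives
\begin{equation}\label{glob2}
|\tilde x(t)-\tilde x(s)|+|\rho(t)-\rho(s)|\ge\tfrac c6\,(r(s)+r(t))\quad\text{if }|t-s|\ge1.
\end{equation}
Consider the disjoint intervals $I_k:=[8a_{k+1},\eps_k/2]$. If $\rho(t)\in I_k$, then $4a_{k+1}<r(t)<\eps_k$, so $t$ lies in stage $k$. By Lemma~\ref{sep}(ii), $\dot r=-r$ on $(t,t+\ln4)$. Hence
\begin{equation}\label{desc}
\dot\rho(t)+\rho(t)=0\quad\text{whenever }\rho(t)\in\textstyle\bigcup_kI_k.
\end{equation}

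\emph{Step 3.} We construct the two additional variables. They will rotate at unit angular speed, on a radius large enough to dominate $|\dot{\tilde u}|$. Define $\psi$ on $[0,\infty)$ by $\psi(0)=0$, by $\psi'=1$ outside $\bigcup_{k\ge2}I_k$, and by
\[
\psi'(\tau):=1+\lambda_k\big(\min(\tau/\alpha,\beta/\tau)^2-1\big)\quad\text{on }I_k=[\alpha,\beta],\ k\ge2.
\]
For $\lambda_k=1$ we would have $\int_{I_k}(\psi'-1)\ge\frac13\beta^{3/2}\alpha^{-1/2}-\beta\ge\frac1{24}\eps_k^{-1/2}-1>1$. So we can choose $\lambda_k\in[0,1]$ to make this integral equal to $\mu_{k-1}-\mu_k$.

Put $R:=\psi(\rho)$. During stage $k$, $\rho$ lies above every $I_j$ with $j>k$. Therefore
\[
R\ge\rho+\mu_k\ge\rho+|\dot{\tilde u}|\quad\text{a.e. in stage }k,\qquad\text{and}\quad R(t)\to0.
\]
Define $H$ by $H(\psi(\tau)):=\tau\psi'(\tau)$. Since $|\tau\psi''|\le2\psi'$, the function $H$ is $3$-Lipschitz. Also $H(0^+)=0$, because $\psi'=1$ at points arbitrarily close to $0$. By \eqref{desc},
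\[
\dot R=-H(R)+\psi'(\rho)(\dot\rho+\rho)=-H(R)+\dot\rho+\rho.
\]
Thus $y(t):=R(t)e^{it}\in\C=\R^2$ satisfies
\[
\dot y=h_0(y)+(\dot\rho+\rho)e^{it},\qquad h_0(y):=iy-H(|y|)\,y/|y|,
\]
where $h_0$, with $h_0(0):=0$, is $4$-Lipschitz.

\emph{Step 4.} Put $z:=(\tilde x,y)$ and $U:=(\tilde u,(\dot\rho+\rho)e^{it})$. We have shown that $|U|\le Cr$, $r\le2R$, and $|\dot U|+|\dot R|\le CR$. If $|t-s|\le1$, then
\[
|U(t)-U(s)|\le C'\sqrt{R(s)R(t)}\,|e^{it}-e^{is}|\le C'|y(t)-y(s)|.
\]
If $|t-s|\ge1$, we use $|y(t)-y(s)|\ge|R(t)-R(s)|\ge|\rho(t)-\rho(s)|$ and \eqref{glob2} to get
\[
|U(t)-U(s)|\le C(r(s)+r(t))\le C'|z(t)-z(s)|.
\]
Also $|U(t)|\le C'|y(t)|$. So the map sending $z(t)$ to $U(t)$ and $\R^n\times\{0\}$ to $0$ is well defined and $C'$-Lipschitz. Extend it to a map $(g,h_1)$ on $\R^{n+2}$, and put $h:=h_0+h_1$. Then $z$ is a bounded solution of \eqref{EXT} with $\omega$-limit set $K\times\{0\}$.
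\end{proof}

When $A=0$, a finite chain can be replaced by an orbit without any additional variable.

\begin{lemma}\label{conn}
Let $A=0$, $p,q\in K$, and $\eta>0$. There are a $C$-Lipschitz map $g:\R^n\to\R^n$ with $|g|\le\eta$ and a solution of $\dot x=f(x)+g(x)$, on a possibly degenerate compact interval, that starts at $p$, stays within $\eta$ of $K$, and ends within $\eta$ of $q$.
\end{lemma}

\begin{proof}
Among all $T\ge1$ and all $x\in W^{1,\nu}(0,T)$ going from $p$ to $\Phi_1q$, minimize
\[
\int_0^TM^\nu\,dt,\qquad M:=(|u|^2+d^2+\eps^2)^{1/2},\quad u:=\dot x-f(x),\quad d:=d(x,K).
\]
Take a chain from Lemma~\ref{short} and spread each jump linearly over the preceding orbit segment. This gives $M\le3\eps$, so the infimum is $O(\eps)$. It is attained by the direct method: $M\ge\eps$ bounds $T$, Gronwall's inequality bounds $x$ in $W^{1,\nu}$, and the integrand is convex in $\dot x$.

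Compare a minimizer with $x\pm\lambda\phi$, where $\phi\in C_c^\infty((0,T);\R^n)$, and let $\lambda\downarrow0$. Since $f$ and $d(\cdot,K)$ are $1$-Lipschitz,
\[
\Big|\int\langle M^{\nu-2}u,\dot\phi\rangle\Big|\le2\int M^{\nu-1}|\phi|.
\]
Hence $\pi:=M^{\nu-2}u$ is absolutely continuous and $|\dot\pi|\le2M^{\nu-1}$. As $K$ is invariant in both time directions, $|\dot d|\le d+|u|\le2M$. For fixed $d$, the map $u\mapsto\pi$ is a diffeomorphism whose Jacobian matrix is symmetric and at least $M^{\nu-2}I$. Also $|\partial\pi/\partial d|\le\nu M^{\nu-2}$. So $u$ is absolutely continuous and
\begin{equation}\label{logM}
|\dot u|+|\dot M|\le CM.
\end{equation}
Since $T\ge1$, it follows that $\max M^\nu=O(\eps)$.

Let $0\le s<t\le T-1$, and put $\Delta:=x(t)-x(s)$ and $M_0:=\max(M(s),M(t))$. We claim that
\[
M_0\min(1,t-s)\le C|\Delta|.
\]
We may assume $|\Delta|\le M_0$. Cut out $(s,t)$ and replace $x(\tau)$ on $[t,t+1]$ by $x(\tau)-(t+1-\tau)\Delta$. This raises $M$ by at most $3|\Delta|$ on that interval. By \eqref{logM}, the correction costs at most $C'M_0^{\nu-1}|\Delta|$, while the cut saves at least $M_0^\nu\min(1,t-s)/C'$. Minimality proves the claim.

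The claim and \eqref{logM} give $|u(t)-u(s)|\le C|x(t)-x(s)|$ on $[0,T-1]$. Choose $\eps$ so that $\max M\le\eta/3$. Extend the map $x(t)\mapsto u(t)$ to $\R^n$ and compose it with the projection onto the ball of radius $\eta$. This defines $g$. Gronwall's inequality in backward time gives $|x(T-1)-q|\le\eta$.
\end{proof}

\begin{proof}[Proof of the last assertion of Theorem~\ref{main}]
Let $\ell:=1+C$, with $C$ from Lemma~\ref{conn}, and let $\sigma:=\ell^{-1}\ln(3/2)$. For $k\ge1$, apply that lemma with $p=\Phi_\sigma q_{k-1}$, $q=q_k$, and $\eta=2^{-k}$, obtaining a field $g_k$ and a solution. Fix a probability density $\chi\in C_c^\infty(0,\sigma)$. Starting at the end of the $k$th solution, solve
\[
\dot x=f(x)+(1-t/\sigma)g_k(x)+(t/\sigma)g_{k+1}(x)+\chi(t)v,\qquad0\le t\le\sigma,
\]
and call the endpoint $E(v)$. The map $v\mapsto E(v)-v$ has Lipschitz constant at most $e^{\ell\sigma}-1=1/2$. So $E(v_k)=\Phi_\sigma q_k$ for some $v_k$ with $|v_k|\le2|E(0)-\Phi_\sigma q_k|\le C'2^{-k}$.

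Concatenating the solutions and these transitions, we obtain a solution of $\dot x=f(x)+G(t,x)$ whose set of cluster points is $K$. The field $G$ is continuous, is $C$-Lipschitz in $x$, and tends to $0$ uniformly as $t\to\infty$. We have $|\partial_tG|\le C'2^{-k}$ on the $k$th transition $[t_k,t_k+\sigma]$, and $\partial_tG=0$ elsewhere. The function
\[
y(t):=\sum_{k\ge1}2^{-k}\int_t^\infty e^{-|\tau-t_k|}\,d\tau
\]
decreases strictly to $0$ and satisfies $\dot y\to0$, $|\ddot y|\le|\dot y|$, and $|\partial_tG|\le C''|\dot y|$. Hence $g(x,y(t)):=G(t,x)$ and $h(x,y(t)):=\dot y(t)$ define Lipschitz maps, with constants depending only on $n$. Extend them by $0$ for $y\le0$, and constantly in $y$ for $y\ge y(0)$.
\end{proof}

Theorem~\ref{main} immediately gives the optimal location.

\begin{corollary}\label{opt}
Let $A=\partial\varphi$, let $S\subseteq X$ be closed, and let $\mathcal R(S)$ be the union of the chain transitive subsets of $S$. For $Z\subseteq S$, the following are equivalent:
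\begin{enumerate}
\item whenever a bounded solution of an extension has its $\omega$-limit set in $S\times\{0\}$, that set lies in $Z\times\{0\}$;
\item $\mathcal R(S)\subseteq Z$.
\end{enumerate}
In particular, the location $S\setminus S_W^+$ is valid for all extensions if and only if $W\le0$ on $\mathcal R(S)$.
\end{corollary}

\section{Location beyond chain recurrence}\label{s4}

We now show that Theorem~\ref{main} and Corollary~\ref{opt} do not extend to all maximally monotone operators, even in the interior of the domain.

\begin{theorem}\label{counter}
On $\R^6$ there are a maximally monotone operator $A$, a Lipschitz map $f$, a chain transitive set $K\subseteq\inte(\dom A)$, a linear function $V$, and a continuous function $W\ge0$ such that:
\begin{enumerate}
\item \eqref{pair} holds on $\dom A$, and $\varnothing\ne V(K_W^+)\subseteq V(K\setminus K_W^+)$;
\item for every $m\ge0$ and every Lipschitz pair $(g,h)$ vanishing on $K\times\{0\}$, if a bounded solution of \eqref{EXT} has its $\omega$-limit set in $K\times\{0\}$, then that set lies in $(K\setminus K_W^+)\times\{0\}$.
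\end{enumerate}
In particular, $K$ is not realizable.
\end{theorem}

The set $K$ contains an orbit leading to the tip of a cusp. The surface of the cusp carries invariant tori on which the speed stays bounded away from zero, although they shrink to the tip. A chain can jump onto these tori. A solution of \eqref{EXT}, however, reaches the tip slowly. We will see that it stays slow while crossing a neighborhood of the tip, and so remains near the axis of the cusp.

\subsection{The operator and the invariant set}

Write points of $\R^6$ as $(\xi,w)\in\C^2\times\C$. From now on, $s:=\operatorname{Re}w$. For $s>0$ and $j=1,2$, put
\[
\beta_1(s):=(\sin\ln s)^+,\quad\beta_2(s):=(\sin\ln s)^-,\quad b_j(s):=\frac{\beta_j(s)^2}{s^2},\quad\Omega_j(s):=\int_s^\infty\frac{\beta_j(\tau)}{\tau^3}\,d\tau.
\]
Let $\Lambda_j:=b_j+i\Omega_j$ and $\Lambda:=\operatorname{diag}(\Lambda_1,\Lambda_2)$. The function $s^2\Omega_j(s)$ is positive, continuous, periodic in $\ln s$, and at most $1/2$. So, for some $\gamma\in(0,1/2]$,
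\begin{equation}\label{Lam}
s^2\Omega_j\ge\gamma,\qquad s^2|\Lambda_j|\le\tfrac32,\qquad|\Lambda_j'|\le5s^{-2}\sqrt{b_j}.
\end{equation}
Let $N(\xi):=\xi/\sqrt{|\xi|}$, with $N(0):=0$, and define
\[
G(\xi,s):=\begin{cases}
\{\Lambda(s)\xi+sN(\xi)\},&0<s\le1,\ |\xi|\le s^2,\\
3\,\partial|\cdot|(\xi),&s\le0,\\
\varnothing,&\text{otherwise}.
\end{cases}
\]
All elements of $G(\xi,s)$ have norm at most $3$. For $0<\theta\le1$, put
\[
D_\theta:=\{(\xi,s):s\le1,\ |\xi|\le\theta(s^+)^2\}.
\]

\begin{lemma}\label{hypo}
Let $v\in G(\xi,s)$, $v'\in G(\xi',s')$, and $C_0:=201$. Then $\langle v-v',\xi-\xi'\rangle\ge-C_0(s-s')^2$. If both points lie in $D_\theta$, then
\begin{equation}\label{strong}
\langle v-v',\xi-\xi'\rangle\ge\frac{|\xi-\xi'|^2}{4\sqrt\theta}-C_0(s-s')^2.
\end{equation}
\end{lemma}

\begin{proof}
Assume $s'\le s$, and write $\Delta\xi:=\xi-\xi'$ and $\Delta s:=s-s'$. If $s\le0$, use the monotonicity of $\partial|\cdot|$ and note that $\xi=\xi'=0$ in $D_\theta$.

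If $s'\le0<s$, then $\langle v'-v,\xi'\rangle\ge0$, so $\langle v-v',\Delta\xi\rangle\ge-6s^2\ge-6(\Delta s)^2$. In $D_\theta$ we also have $|\Delta\xi|^2/(4\sqrt\theta)\le s^2\le(\Delta s)^2$.

If $s'>0$, both points lie in $D_1$, so it suffices to prove \eqref{strong}. The map $N$ is the gradient of $\frac23|\xi|^{3/2}$, whose Hessian is at least $\frac12|\xi|^{-1/2}I$. Since $|\xi|,|\xi'|\le\theta s^2$ and $|N(\xi')|\le1$,
\[
\langle sN(\xi)-s'N(\xi'),\Delta\xi\rangle\ge\frac{|\Delta\xi|^2}{2\sqrt\theta}-\Delta s\,|\Delta\xi|\ge\frac{|\Delta\xi|^2}{4\sqrt\theta}-(\Delta s)^2.
\]
It remains to bound $Q:=\langle\Lambda(s)\xi-\Lambda(s')\xi',\Delta\xi\rangle$. If $s'\le s/2$, then $Q\ge-6s^2\ge-24(\Delta s)^2$. Otherwise, the points $(\xi_\tau,s_\tau)$, $0\le\tau\le1$, of the segment joining the two points satisfy $|\xi_\tau|\le4s_\tau^2$. Integrating along it and using \eqref{Lam}, we obtain
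\[
Q\ge\int_0^1\sum_{j=1}^2\Big(b_j(s_\tau)|\Delta\xi_j|^2-20\sqrt{b_j(s_\tau)}\,\Delta s\,|\Delta\xi_j|\Big)d\tau\ge-200(\Delta s)^2.\qedhere
\]
\end{proof}

By Lemma~\ref{hypo}, $(\xi,s)\mapsto G(\xi,s)\times\{C_0s\}$ is monotone on $\R^5$. Let $B$ be any maximally monotone extension. Let $B_1(\xi,s)$ be the set of $\C^2$-components of the elements of $B(\xi,s)$. Then
\begin{equation}\label{same}
\begin{aligned}
B(\xi,s)&=G(\xi,s)\times\{C_0s\}&&\text{if }s<0,\text{ or if }0<s<1\text{ and }|\xi|<s^2,\\
B_1(\xi,0)&=G(\xi,0).
\end{aligned}
\end{equation}
Indeed, inside the cusp the original operator is single valued and continuous, so testing monotonicity against nearby points determines $B$. For $s\le0$, testing against all points $(\xi',s)$ determines $B_1$, by the maximality of $3\,\partial|\cdot|$. For $s<0$, testing against $(\xi,s')$ with $s'\to s$ from both sides determines the last component.

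In the coordinates $(\xi,s,\operatorname{Im}w)$, define $A(\xi,w):=B(\xi,s)\times\{0\}$. Put
\[
f(\xi,w):=\Big(\xi,\ C_0s+i\,s^-\frac w{|w|}\Big),\qquad V:=\operatorname{Im}w,\qquad W:=\frac{(s^-)^2}{|w|},
\]
where the quotients are $0$ at $w=0$. Then $A$ is maximally monotone, $f$ is Lipschitz, and \eqref{pair} holds with equality on $\dom A$. The convex hull of $\dom A$ contains $\{s<1\}$, so $\{s<1\}\subseteq\inte(\dom A)$. Finally, let
\[
K:=\big\{(\xi,w):|w|=\tfrac12,\ |\xi|=(s^+)^2,\ \text{and }b_1(s)\xi_1=b_2(s)\xi_2=0\text{ if }s>0\big\}.
\]

\subsection{The location of the limit sets}

\begin{proof}[Proof of Theorem~\ref{counter}]
\emph{Step 1.} We show that the compact set $K$ is chain transitive. Let $K_0:=K\cap\{s\ge0\}$. Its points with $s=0$ are the equilibria $e_\pm:=(0,\pm i/2)$. At its other points $sN(\xi)=\xi$, so the motion is $\dot w=0$, $\dot\xi_j=-i\Omega_j(s)\xi_j$. Thus $\Phi_tK_0=K_0$, and each point of $K_0$ belongs to its own $\omega$-limit set.

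Since $b_1b_2=0$, the fibers of the compact set $K_0$ over the half circle are points, circles, or $3$-spheres. Hence $K_0$ is connected. Any two of its points are then joined by a finite sequence with steps at most $\eps/2$. By recurrence, this sequence is an $\eps$-chain with arbitrarily large times.

The rest of $K$ is $\Gamma:=K\cap\{s<0\}=K_W^+$. There $\xi=0$ and $\dot w=2is^-w$, so $\Gamma$ is a single orbit going from $e_+$ to $e_-$. It follows that $K$ is chain transitive. Also $V(\Gamma)=(-\frac12,\frac12)\subseteq V(K_0)$, which proves (i).

\emph{Step 2.} Fix $(g,h)$ as in (ii), and let $\ell\ge1$ be a Lipschitz constant of both $(g,h)$ and $(f+g,h)$. Choose $\theta\in(0,1)$ with $1/(4\sqrt\theta)\ge2\ell+2$, and put $\eta:=\gamma\theta^2/8$. We claim that
\begin{equation}\label{small}
s<1,\quad v\in B_1(\xi,s),\quad|v|\le\eta,\quad|\xi|\le\eta\quad\Longrightarrow\quad(\xi,s)\in D_\theta.
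\end{equation}
For $s\le0$, the inequality $|v|<3$ and \eqref{same} force $\xi=0$. For $s>0$, put $\mu:=2/\theta$ and $\xi':=(\mu+\Lambda(s))^{-1}(v+\mu\xi)$. By \eqref{Lam}, $|\xi'|\le s^2(1+\mu)\eta/\gamma\le\theta s^2/2$. Since $v-\Lambda(s)\xi'=\mu(\xi'-\xi)$, the monotonicity of $B$ gives
\[
0\le\langle v-\Lambda(s)\xi'-sN(\xi'),\xi-\xi'\rangle\le-\mu|\xi-\xi'|^2+s^2|\xi-\xi'|.
\]
So $|\xi-\xi'|\le\theta s^2/2$, and \eqref{small} follows.

\emph{Step 3.} Let $z=(\xi,w,y)$ be a bounded solution of \eqref{EXT} with $\omega$-limit set $K'\times\{0\}$, where $K'\subseteq K$. Along $z$,
\begin{equation}\label{lim}
g(z)\to0,\qquad h(z)\to0,\qquad|w|\to\tfrac12,\qquad|\xi|-(s^+)^2\to0.
\end{equation}
Write $g=(g_\xi,g_w)$. Then $v:=\xi+g_\xi(z)-\dot\xi$ belongs to $B_1(\xi,s)$ almost everywhere.

Suppose that $K'$ meets $\Gamma$. By invariance, it contains $\cl\Gamma$. The arc $\cl\Gamma$ is not chain transitive, since $e_-$ is asymptotically stable within it. Hence $K'$ also contains a point with $s>0$. Put $C_1:=2+\sqrt{\ell+4C_0}$, and fix $s_0>0$ so small that $e^\ell C_1s_0\le\eta/4$ and $K'$ meets both $\{s<-s_0\}$ and $\{s>s_0\}$. There are then arbitrarily late intervals $[t_1,t_2]$ with
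\[
s(t_1)=-s_0,\qquad s(t_2)=s_0,\qquad|s|\le s_0\ \text{ on }[t_1,t_2].
\]
Below, $t_1$ is taken sufficiently large. By \eqref{same} and \eqref{lim}, $|\dot s|\le1$ while $s<0$, so $s<0$ on $[t_1-s_0/2,t_1+s_0/2]$. On this interval $|\xi|\le s_0/2$, and $\frac d{dt}|\xi|\le|\xi|+|g_\xi|-3\le-1$ wherever $\xi\ne0$. Therefore
\begin{equation}\label{start}
\xi=0\quad\text{on }[t_1,t_1+s_0/2].
\end{equation}

\emph{Step 4.} Let $t^*\in[t_1+s_0/2,t_2]$ be the largest time such that $(\xi,s)\in D_\theta$ on $[t_1,t^*]$. Almost everywhere on $[t_1,t^*]$, we have $v\in G(\xi,s)$ by \eqref{same}, and
\[
|\dot w|+|\dot y|\le s_0+|g(z)|+|h(z)|\le2s_0.
\]
Indeed, $\dot w=is^-w/|w|+g_w$ where $s\ne0$, while $\dot s=0$ and $\operatorname{Im}\dot w=\operatorname{Im}g_w$ almost everywhere on $\{s=0\}$.

For $0<\tau<s_0/2$, put $\Delta\xi(t):=\xi(t+\tau)-\xi(t)$. By \eqref{strong}, almost everywhere on $[t_1,t^*-\tau]$,
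\begin{align*}
\tfrac12\tfrac d{dt}|\Delta\xi|^2
&\le|\Delta\xi|^2+\ell|\Delta\xi|\big(|\Delta\xi|+2s_0\tau\big)-(2\ell+2)|\Delta\xi|^2+4C_0s_0^2\tau^2\\
&\le-|\Delta\xi|^2+(\ell+4C_0)s_0^2\tau^2.
\end{align*}
By \eqref{start}, $\Delta\xi(t_1)=0$, so $|\Delta\xi|\le\sqrt{\ell+4C_0}\,s_0\tau$. Thus $z$ is $C_1s_0$-Lipschitz on $[t_1,t^*]$.

\emph{Step 5.} Since \eqref{EXT} is autonomous, $e^{-\ell t}|z(t+\tau)-z(t)|$ is nonincreasing. Hence $|\dot z|\le e^\ell C_1s_0\le\eta/4$ almost everywhere on $[t^*,t^*+1]$. By \eqref{lim}, we also have $|\xi|\le\eta/4$ and $|g_\xi|\le\eta/4$ on $[t_1,t_2]$. So $|v|\le\eta$ almost everywhere on $[t^*,\min(t^*+1,t_2)]$. By \eqref{small} and continuity, $(\xi,s)\in D_\theta$ on that whole interval.

The maximality of $t^*$ now forces $t^*=t_2$. Consequently,
\[
|\xi(t_2)|-s(t_2)^2\le-(1-\theta)s_0^2
\]
for arbitrarily large $t_2$, which contradicts \eqref{lim}. Hence $K'\cap\Gamma=\varnothing$, and (ii) is proved.
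\end{proof}

\begin{remark}
This location cannot be obtained from \eqref{dens} by choosing another continuous function. Suppose that $V'$ is continuous on $K$ and decreases strictly along orbits in a nonempty relatively open set $U\subseteq K$. Suppose also that $V'(U)\setminus V'(K\setminus U)$ is dense in $V'(U)$. Then some orbit in $U$ crosses a level $\alpha\notin V'(K\setminus U)$. That whole level set lies in $U$, so $\Phi_t$ maps $\{V'\le\alpha\}$ into $\{V'<\alpha\}$ for $t>0$. By compactness, chains with small jumps and times at least $1$ cannot leave $\{V'\le\alpha\}$. This contradicts the chain transitivity of $K$.
\end{remark}

\section{Conclusion}

For convex subdifferentials, the union of the chain transitive subsets of $S$ is the smallest location valid for all autonomous Lipschitz extensions. For general maximally monotone operators, a strictly smaller location can be valid, because chains do not record the speed of a solution. We have not determined whether one additional variable suffices for every subdifferential, or whether an example like that of Theorem~\ref{counter} exists in dimension below six.

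\end{document}
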